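# The Large System Range of Posterior Variances in Sparse Bayesian Learning under $k$-wise Independent Measurement Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bayesian Learning (SBL) needs the posterior variance of every signal component. Belief Propagation (BP) and Generalized Approximate Message Passing (GAMP) predict these variances cheaply. Thomas and Slock showed that the predictions are exact in the large system limit for known hyperparameters and an i.i.d. measurement matrix. Keeping the hyperparameters known, with a continuous prior variance profile, we determine what remains true when the matrix entries are only $k$-wise independent. For fixed $k\ge2$ and bounded fourth moments, the expected variance of each component lies asymptotically between two iterates of the scalar variance recursion: $\lfloor k/4\rfloor$ steps from the prior, and $\lfloor (k+2)/4\rfloor$ steps from zero variance. This interval cannot be shortened. For any one prescribed component, each of its points is attained by a matrix with exactly $k$-wise independent Gaussian entries, while the average Mean Squared Error (MSE) keeps its i.i.d. value. For equal prior variances, no more measurements than unknowns, and even $k\ge4$, all components can attain the upper end together. For Gaussian entries, full independence can thus be relaxed to any $k\to\infty$, but to no fixed $k$.**

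## I. Introduction

Consider measurements $\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol v$, with a known $N\times M$ matrix $\mathbf A$ and white Gaussian noise $\boldsymbol v$. SBL [1] gives each $x_n$ a Gaussian prior with its own precision. Its updates require the diagonal of an inverse matrix, which BP [2] and GAMP [3] replace by recursions in the squared entries of $\mathbf A$. Thomas and Slock [4] showed that, for i.i.d. entries, these recursions give the correct MSE of each component in the large system limit (LSL). We ask how far that independence assumption can be weakened.

Earlier work on limited independence gives sufficient conditions for a spectrum to approach the semicircle or Marchenko–Pastur (MP) law [5], [6]. Properties of $k$-wise independent graphs are studied in [7]. Benjamini, Gurel-Gurevich and Peled [8] use sandwiching polynomials and the classical moment problem to bound functions of $k$-wise independent bits. They note that the extremal laws of the moment problem need not have the support required for a realization. We face a similar realization problem for spectra. The exactly $k$-wise independent matrices of [9], [10] are algebraic, and are designed for detectability rather than for a prescribed spectrum. The general repair results of [11] require small biases, whereas the normalized statistics we must repair are only bounded.

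Our bounds use the familiar path expansions of message passing [12]. For equal prior variances they are bounds of Gauss and Gauss–Radau type [13]. The main new result is that they are attained.

### A. Contributions of this paper

Hyperparameters are known throughout, and the prior profile is continuous.

- We find the exact LSL range of the expected posterior variance of one component under $k$-wise independence, for each $k\ge2$ (Theorems 1 and 2). The bounds need bounded fourth moments, and the examples have Gaussian entries.
- For Gaussian entries, the conclusion of [4] holds uniformly over components whenever $k\to\infty$. It can fail for every fixed $k$.
- For $N\le M$ and even $k\ge4$, every compactly supported law on $[0,\infty)$ with the first $k/2$ MP moments is the limiting spectrum of a $k$-wise independent Gaussian ensemble. For equal prior variances, this gives the exact range of the average MSE (Theorem 3).

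## II. SBL Data Model

*Notations:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The symbol $\circ$ is the entrywise product. Matrix entries are identified with edges between row vertices $a$ and column vertices $b$.

Let $M=\beta N+O(1)$ with $\beta>0$, and fix the noise precision $\gamma>0$. The prior is $\mathcal N(0,\Gamma^{-1})$, where $\Gamma=\mathrm{Diag}(\alpha_b)$, $\alpha_b=\bar\alpha(b/M)$, and $\bar\alpha$ is positive and continuous on $[0,1]$. The posterior covariance is $\Sigma=(\Gamma+\gamma\mathbf A^T\mathbf A)^{-1}$. Its diagonal has the standard variational forms

$$
\begin{aligned}
\Sigma_{nn}^{-1}&=\min_{z:\,z_n=1}\mathcal E(z),&\mathcal E(z)&=z^T\Gamma z+\gamma|\mathbf Az|^2,\\
\Sigma_{nn}&=\min_w\mathcal R(w),&\mathcal R(w)&=|\Gamma^{-1/2}(e_n-\mathbf A^Tw)|^2+|w|^2/\gamma .
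\end{aligned}\tag{1}
$$

A *$k$-wise ensemble* is a sequence of random matrices in which any $k$ entries are independent, and the $\sqrt N A_{ab}$ have mean zero, variance one and uniformly bounded fourth moments. It is *Gaussian* if each entry is $\mathcal N(0,1/N)$.

The scalar variance recursion of [4], written for the precision $s$ that the data add to a component, is

$$
F(s)=\Big(\frac1\gamma+\beta\int_0^1\frac{du}{\bar\alpha(u)+s}\Big)^{-1},\qquad F(\infty)=\gamma .
$$

The map $F$ is strictly increasing, and $s/F(s)$ increases strictly from $0$ to $\infty$. Hence there is a unique fixed point $s_*$, and the iterates satisfy $F^t(0)\uparrow s_*$ and $F^t(\infty)\downarrow s_*$. For $k\ge2$, put

$$
t_-=\lfloor k/4\rfloor,\quad t_+=\lfloor (k+2)/4\rfloor,\qquad s_-=F^{t_-}(0)<s_*<s_+=F^{t_+}(\infty).
$$

## III. Variance Predictions under Limited Independence

### A. The BP and GAMP Predictions

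The BP precision messages [2], [4] are

$$
S_{a\to b}=A_{ab}^2\Big(\frac1\gamma+\sum_{j\ne b}\frac{A_{aj}^2}{\alpha_j+r_{j\to a}}\Big)^{-1},\qquad r_{b\to a}=\sum_{i\ne a}S_{i\to b}.
$$

The predicted variance is $\sigma_b^2=(\alpha_b+\sum_aS_{a\to b})^{-1}$. GAMP drops the two exclusions.

**Proposition 1.** *For a Gaussian 4-wise ensemble, any nonnegative initialization, and any number of iterations tending to infinity, both algorithms give $\max_n|\sigma_n^2-(\alpha_n+s_*)^{-1}|\to0$ in probability.*

*Proof:* A row or column sum of the $A_{ab}^2$ with bounded deterministic weights has fourth central moment $O(N^{-2})$. A union bound therefore controls all rows and columns. Also $\max A_{ab}^2\to0$ in probability. So one iteration takes messages $r_{b\to a}$ uniformly close to $s$ to messages uniformly close to $F(s)$. By monotonicity, after at least $t$ iterations they lie in $[F^t(0)-o_P(1),F^t(\infty)+o_P(1)]$. Let $t\to\infty$. ∎

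### B. Bounds on the True Variances

**Theorem 1.** *For $k\ge2$, every $k$-wise ensemble satisfies, uniformly in $n$,*

$$
\frac1{\alpha_n+s_+}-o(1)\le \mathrm E\,\Sigma_{nn}\le\frac1{\alpha_n+s_-}+o(1).
$$

We first record an identity for fully independent entries. Let $c$ be a bounded weight on the self-avoiding paths $\pi$ of length $\ell$ that start at column $n$. Let $P[c]$ be the vector whose coordinate $u$ is $\sum_\pi c(\pi)\prod_{e\in\pi}A_e$, summed over paths ending at $u$.

**Lemma 1.** *Multiplication by $\mathbf A$ (for even $\ell$) or $\mathbf A^T$ (for odd $\ell$) takes $P[c]$ to $P[c^+]+P[c^-]$, with mean squared error $O(1/N)$. Here $c^+(\pi u)=c(\pi)$ and $c^-(\pi')=N^{-1}\sum_u c(\pi'u)$. The term $P[c^-]$ is absent for $\ell=0$.*

*Proof:* Stepping to a new vertex gives $P[c^+]$. Stepping back produces a factor $A_e^2$, whose mean gives $P[c^-]$. Every remaining term either contains $A_e^2-1/N$ or closes a cycle. There are $O(N^\ell)$ such terms, each with second moment $O(N^{-\ell-1})$. Terms with different edge sets are orthogonal, and each edge set occurs $O(1)$ times. ∎

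*Proof of Theorem 1:* We insert test vectors into (1) for which $\mathcal E$ and $\mathcal R$ are polynomials of degree at most $k$ in the entries. Their means can then be computed under full independence. The upper bound is trivial if $t_-=0$.

Fix $t\ge1$ and $r_t\in\{0,\infty\}$. Define

$$
r_j=F(r_{j+1}),\quad f_j(b)=\frac{r_{j-1}}{\alpha_b+r_j},\quad \langle f\rangle=\frac1N\sum_bf(b),\quad d_j=\prod_{i=1}^j\langle f_i^2\rangle .
$$

Give a path the factor $-f_i(b)$ when its $i$th new column is $b$. Let $z_j$ and $p_j$ be the path sums of lengths $2j$ and $2j+1$. Thus $z_0=e_n$, and $z_j=-f_j\circ h_j$ for $j\ge1$, where $h_j$ omits the last factor. Write $\approx$ for equality up to $o(1)$, in mean square for vectors. Lemma 1 gives

$$
\mathbf Az_0=p_0,\qquad\mathbf Az_j\approx p_j-\langle f_j\rangle p_{j-1},\qquad \mathbf A^Tp_j\approx h_{j+1}+z_j .
$$

Distinct paths are orthogonal, so $\mathrm E|p_j|^2\approx d_j$ and $N\,\mathrm E\,h_{j+1}(b)^2\approx d_j$ for $b\ne n$. The definition of $F$ gives $1-\langle f_{j+1}\rangle\approx r_j/\gamma$. Consequently

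$$
\sum_{j<t}d_j\big(r_j^2/\gamma+\langle\alpha f_{j+1}^2\rangle\big)\approx\sum_{j<t}(d_jr_j-d_{j+1}r_{j+1})=r_0, \tag{2}
$$

where $d_tr_t$ is read as zero in both cases.

For $r_t=\infty$, take $z=\sum_{j<t}z_j$. Since $f_t=0$, we have $\mathbf Az\approx\sum_{j<t}(r_j/\gamma)p_j$. Then (2) gives $\mathrm E\,\mathcal E(z)\approx\alpha_n+r_0$. The degree is $4t-2$, so $t=t_+$ is allowed. Jensen's inequality gives the lower bound.

For $r_t=0$, take $w=(\alpha_n+r_0)^{-1}\sum_{j<t}r_jp_j$. Since $r_j-r_{j+1}f_{j+1}(b)=\alpha_bf_{j+1}(b)$,

$$
(\alpha_n+r_0)\mathbf A^Tw\approx r_0e_n+\sum_{j<t}\alpha\circ f_{j+1}\circ h_{j+1}.
$$

Now (2) gives $\mathrm E\,\mathcal R(w)\approx(\alpha_n+r_0)^{-1}$. The degree is $4t$, so $t=t_-$ is allowed. ∎

**Corollary 1.** *For Gaussian $k_N$-wise ensembles with $k_N\to\infty$, we have $\max_n|\Sigma_{nn}-(\alpha_n+s_*)^{-1}|\to0$ in probability.*

*Proof:* Fix $t$. The polynomials $\mathcal E(z)$ and $\mathcal R(w)$ above are sums over closed walks from $n$, with bounded coefficients. Under independence, two walks of total length $2\ell$ are correlated only if they share an edge and together use no edge exactly once. Their union either contains a cycle, or is a tree with an edge used at least four times. In both cases it has at most $\ell-1$ vertices besides $n$. So both variances are $O(1/N)$.

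Gaussian hypercontractivity, $\|P\|_4\le3^{\deg P/2}\|P\|_2$, gives fourth central moments $O(N^{-2})$. These moments are unchanged once $k_N\ge16t$. Take a union bound over $n$, use (1), and let $t\to\infty$. ∎

## IV. Derivation of Exactly $k$-wise Independent Ensembles

We randomly rotate a matrix that has the desired variances, quantize it, and append a few rows and columns that cancel all dependence among any $k$ entries.

### A. Rotated Seeds

Split the columns into $K$ classes of sizes $M_c=\beta_cN+O(1)$, where $\beta_c=\beta/K$. There may also be one separate column $n$, the *root*. Let $\Pi_c$ project onto class $c$. For a matrix $T$, put $C_c=T\Pi_cT^T$. Its *bulk moments* and *root moments* are

$$
N^{-1}\mathrm{tr}(C_{c_1}\cdots C_{c_j}),\qquad (Te_n)^TC_{c_1}\cdots C_{c_j}Te_n ,
$$

of degrees $2j$ and $2j+2$. A moment is *matched* if it is within $O(1/N)$ of its limit for i.i.d. $\mathcal N(0,1/N)$ entries. A *seed* is a deterministic sequence with $\|T\|=O(1)$ of one of two types.

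- **Rooted:** $k\ge2$, all bulk moments are matched, and root moments of degree at most $k$ are matched.
- **Unrooted:** there is no root, $k\ge4$ is even, and bulk moments of degree at most $k$ are matched.

Each estimate below uses finitely many moments and is uniform given the constants in these conditions. Set $X=\sqrt N\,UTV^T$. Here $U$ is Haar orthogonal, and $V$ has independent Haar blocks on the classes and fixes the root.

View a list of entries as a multigraph. Call it *generic* if each of its non-root vertices has degree two. It is then a union of cycles that can meet only at the root, with a repeated entry counted as a 2-cycle. For any list, let $\kappa$ be its joint cumulant in $X$ minus its joint cumulant for i.i.d. standard Gaussian entries.

**Lemma 2.** *(a) A generic list of length $\ell$ has $\kappa=O(N^{1-\ell/2})$. This improves to $O(N^{-\ell/2})$ if the list is disconnected, if it is a single cycle with $\ell\le k$, or if it is a single cycle avoiding the root of a rooted seed.*

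*(b) For each fixed set $E$ of entries and each $D>0$, there is an $r$ such that*

$$
\mathrm E\,\varphi(X_E)=\mathrm E\,\varphi_{\le r}(X_E)+O(N^{-D})
$$

*for every smooth $\varphi$ with polynomially bounded derivatives. Here $\varphi_{\le r}$ is its Hermite expansion truncated at degree $r$.*

The proof follows the classical cumulant and Edgeworth calculus [14], [15].

*Proof:* To the vertices involved, attach independent vectors $g_a\sim\mathcal N(0,I/N)$ and $g_b\sim\mathcal N(0,\Pi_c/M_c)$, where $c$ is the class of $b$. Put $g_n=e_n$. Let $Q_{uu'}=g_u^Tg_{u'}-\delta_{uu'}$ for vertices on the same side, and let $Q_{ab}=g_a^TTg_b$. By orthonormalization, the relevant submatrix of $X$ has the law of

$$
\sqrt N\,(I+Q_{\rm row})^{-1/2}\,Q_{\rm mix}\,(I+Q_{\rm col})^{-1/2}. \tag{3}
$$

Each $Q$ is centered and is $O(N^{-1/2})$ in every $L^p$. The event $\|Q\|>1/2$ is exponentially rare, and $|X_{ab}|=O(\sqrt N)$. We may therefore replace (3) by a Taylor polynomial, with $L^p$ error smaller than any prescribed power of $1/N$. Each monomial in entry $(a,b)$ follows a walk from $a$ to $b$ and has exactly one factor from $Q_{\rm mix}$.

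(a) By Wick's formula, the cumulant of $j\ge2$ factors $Q$ is a sum over ways of chaining them into one closed walk. Each term is $N^{1-j}$ times a bulk or root moment and powers of the $M_c/N$.

The Leonov–Shiryaev formula [14] writes a cumulant of $\ell$ monomials as a sum, over partitions of their factors into blocks, of the product of the block cumulants. Only partitions with connected incidence graph occur. This graph has monomials and blocks as nodes, and factors as edges. If its cycle rank is $i$, the contribution to the cumulant of $X$ is

$$
O(N^{\ell/2+\#\text{blocks}-\#\text{factors}})=O(N^{1-\ell/2-i}).
$$

This proves the first bound, and shows that only trees contribute at leading order.

Suppose the list splits into two vertex-disjoint parts. Call a factor *crossing* if its indices lie in different parts. Every monomial and every nonzero block has an even number of crossing factors. In a tree, an edge set with all degrees even is empty. Without crossing factors, however, the incidence graph is disconnected. So no tree contributes.

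For a single cycle, the cumulant is $N^{1-\ell/2}P+O(N^{-\ell/2})$. Here $P$ is a fixed polynomial in moments of degree at most $\ell$, and it involves root moments only if the cycle visits the root. By sign symmetry, all proper nonempty subproducts have mean zero, so this cumulant equals the mean of the product.

Now take $T$ i.i.d. Gaussian, so that $X$ is i.i.d. Gaussian, and average over $T$. Its norm is bounded outside an exponentially rare event. Hence $P$, evaluated at the limiting Gaussian moments, is $1$ for $\ell=2$ and $0$ otherwise. Matched moments change $P$ by $O(1/N)$, which proves (a).

(b) Put $\xi=\sqrt NQ$. We can write

$$
\theta\cdot\xi=N^{-1/2}(g^TR_\theta g-\mathrm{tr}R_\theta)+h_\theta^Tg,
$$

where $g$ is standard Gaussian of dimension $O(N)$ and $\|R_\theta\|+|h_\theta|\le C|\theta|$. The log characteristic function is thus analytic for $|\theta|\le c\sqrt N$, and its degree $j$ term is at most $(C|\theta|)^jN^{1-j/2}$. In particular, $\xi$ has uniformly exponential tails. Its covariance is $\Omega+O(1/N)$ for a fixed $\Omega$, which is the identity on $E$ because the degree two moments are matched.

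For $|\theta|\le N^{1/12}$, the characteristic function therefore equals $e^{-\theta^T\Omega\theta/2}$ times a polynomial of bounded degree, up to any prescribed power of $1/N$.

By (3) and Taylor's theorem, $\varphi(X_E)=f(\xi)+O_{L^1}(N^{-D})$. Here $f$ is a finite sum of derivatives of $\varphi$ at $\xi_E$ times polynomials in $\xi$. Cut $f$ off smoothly at radius $\log^2N$ and apply Fourier inversion. The cutoff and the frequencies above $N^{1/12}$ contribute less than any power of $1/N$. We obtain

$$
\mathrm Ef(\xi)=\mathrm E(\mathcal Df)(\zeta)+O(N^{-D}),\qquad\zeta\sim\mathcal N(0,\Omega),
$$

where $\mathcal D$ is a constant coefficient differential operator of bounded order. Conditioning on $\zeta_E$ and integrating by parts turns the main term into $\mathrm E[\varphi(\zeta_E)P_N(\zeta_E)]$. The polynomial $P_N$ does not depend on $\varphi$, and its degree is at most some $r=r(E,D)$. Apply this formula to $\varphi-\varphi_{\le r}$, for which the main term vanishes. ∎

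### B. Quantization

Fix $0<\rho<1$ and a power of two $q$. Cut the real line into $q$ intervals of equal standard Gaussian measure, labeled by the group $\mathbb Z_2^{\log_2q}$. Let $L_{ab}$ be the label of $\rho X_{ab}+\sqrt{1-\rho^2}\,W_{ab}$, with independent standard Gaussians $W_{ab}$.

A *pattern* $H$ is a simple bipartite graph without isolated vertices. Each vertex has a type: row, class $c$, or root, with at most one root. Each edge carries a nontrivial character $\chi_e$ of the group. Components are formed by linking edges through non-root vertices only. With $|H|$ the number of non-root vertices, define

$$
Z_H(L)=N^{-|H|/2}\sum_{\phi}\prod_{e\in H}\chi_e(L_{\phi(e)}),
$$

where $\phi$ runs over injective type-preserving maps.

**Lemma 3.** *If $H$ has at most $k$ edges, then $\mathrm EZ_H(L)^2=O(1)$.*

*Proof:* For two embedded copies of $H$, call a non-root vertex *private* if it belongs to just one copy. There are $O(N^{|H|+u/2})$ pairs with $u$ private vertices. It suffices to show that each such pair has expectation $O(N^{-u/2})$.

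Averaging over $W$ gives a product of smooth functions $\varphi_e(X_e)$ with bounded derivatives. If $e$ belongs to just one copy, then $\varphi_e$ has Gaussian mean zero. By Lemma 2(b), we need only treat Hermite monomials with positive degree in every such $e$. The generating function $\mathrm Ee^{\theta\cdot X-|\theta|^2/2}$ shows that their means are finite sums of products $\prod\kappa(B)$, where the lists $B$ together cover all private vertices. It therefore suffices to prove

$$
\kappa(B)=O(N^{-u(B)/2}), \tag{4}
$$

where $u(B)$ counts the private vertices in $B$.

For fixed column types, $\kappa$ is a tensor invariant under $O(N)\times\prod_cO(M_c)$. By Weyl's first fundamental theorem [16], it is a linear combination of products of Kronecker deltas that pair the row indices and pair the indices within each class. Evaluating at indices that coincide only as a given pairing requires shows that each coefficient is $\kappa$ of a generic list. Thus $\kappa(B)$ is a bounded sum of terms $\kappa(B')$, where $B'$ is generic and yields $B$ by identifying vertices.

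Let $\ell$ be their common length, so that $u(B)\le\ell$. The improved bounds in Lemma 2(a) suffice for (4). If $B'$ has two cycles through the root, then $u(B)\le\ell-2$ and the general bound suffices. What remains is a single cycle $B'$ with $\ell>k$, passing through the root if the seed is rooted. We show that again $u(B)\le\ell-2$.

First suppose $B$ has a non-private vertex. If $u(B)\ge\ell-1$, then $B$ is a simple cycle whose private vertices form a path. That path lies in one copy of $H$, and every edge of $B$ touches it. So $B$ lies in that copy, contradicting $\ell>k$.

Otherwise the seed is unrooted, $\ell\ge k+2\ge6$, and $B$ lies in one copy. If its underlying simple graph has a cycle, it has at most $k\le\ell-2$ vertices. If it is a tree, every edge is used at least twice, so it has at most $\ell/2+1\le\ell-2$ vertices. ∎

### C. Exact Independence

**Lemma 4.** *Let $L$ be a deterministic sequence of label matrices with $Z_H(L)=O(1)$ for all patterns with at most $k$ edges. Enlarge the row set and each class by a fixed fraction $\delta>0$, up to $O(1)$. For large $N$, $L$ has a random extension whose entries, after a uniform type-preserving permutation, are exactly uniform and $k$-wise independent. Before the permutation, the entries joining old non-root vertices to new vertices are i.i.d. uniform.*

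*Proof:* We use the Hermite structure of subgraph counts, due to Janson [17]. Index connected patterns by $i$, and describe any pattern by its vector $\mu$ of component multiplicities. There are constants $\tau_i>0$ such that

$$
Z_iZ_\mu=Z_{\mu+e_i}+\mu_i\tau_iZ_{\mu-e_i}+\sum_{H'}o(1)Z_{H'} . \tag{5}
$$

The coefficients are deterministic. Each $H'$ has fewer non-root vertices than $\mu+e_i$, and no more edges.

To see this, group pairs of embeddings by their overlap. Suppose $j$ non-root vertices are identified. Merged edges multiply their characters, and disappear if the product is trivial. This isolates some $j'\le j$ non-root vertices, and the coefficient has order $N^{(j'-j)/2}$. If $j'=j>0$, all edges at identified vertices cancel. Connectivity then forces pattern $i$ to coincide with a whole component of $\mu$, which gives the second term of (5).

Define $\mathrm{He}_\mu$ by

$$
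\sum_\mu\mathrm{He}_\mu(y;\tau)\frac{\theta^\mu}{\mu!}=\exp\Big(\theta\cdot y-\frac12\sum_i\tau_i\theta_i^2\Big).
$$

Without its last sum, (5) is the recursion for these polynomials. Let $Z$ be the vector of connected statistics with at most $k$ edges. Two facts follow.

1. If $Z$ is bounded, induction on the number of vertices gives $Z_\mu=\mathrm{He}_\mu(Z;\tau)+o(1)$ for patterns with at most $k$ edges.
2. For i.i.d. uniform labels, $\mathrm EZ_\mu=0$ for all $\mu\neq0$. Iterating (5) and using the method of moments gives $Z\Rightarrow\mathcal N(0,\mathrm{Diag}\,\tau)$.

Let $Y$ be the block formed by the new rows with the new columns and the root, if any. Keeping the normalization $N$, both facts hold for $Y$ with constants $\tau_i'>0$. Fill the other new entries independently and uniformly. After averaging over them, an embedding contributes only if each component is entirely old or entirely new, apart from the root. The mean of $Z_\mu$ for the extension is therefore

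$$
\sum_{\mu'\le\mu}\binom{\mu}{\mu'}Z_{\mu'}(L)Z_{\mu-\mu'}(Y)=\mathrm{He}_\mu\big(Z(L)+Z(Y);\tau+\tau'\big)+o(1). \tag{6}
$$

Take the product Gauss–Hermite quadrature for $\mathcal N(0,\mathrm{Diag}(\tau+\tau'))$, with $k+1$ nodes per axis. Since $Z(L)$ is bounded, fact 2 provides, for each node $y$, deterministic blocks $Y^y$ with $Z(L)+Z(Y^y)\to y$.

The quadrature weights $p_y$ are strictly positive and satisfy $\sum_yp_y\mathrm{He}_\mu(y;\tau+\tau')=\mathbf 1_{\mu=0}$ for all patterns with at most $k$ edges. These polynomials are linearly independent on the grid, so the system has full row rank. It therefore still has a positive solution after the $o(1)$ perturbation in (6).

Choose $Y$ among the $Y^y$ with those perturbed weights. Then $\mathrm EZ_\mu=0$ exactly for every nonempty pattern with at most $k$ edges. After the random permutation, the mean of each nontrivial character on at most $k$ entries is a multiple of one of these means. It is therefore zero. ∎

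### D. Return to Gaussian Entries

For final dimensions $N'\times M'$, take a seed with $N=N'/(1+\delta)+O(1)$ rows. Fix a realization of $(U,V,L)$ with bounded statistics and apply Lemma 4. Replace each label by an independent standard Gaussian conditioned on its interval, and divide by $\sqrt{N'}$. After the permutation, this is a Gaussian $k$-wise ensemble.

Let $\mathbf A$ denote the matrix before the permutation, and $\hat X$ its unnormalized old block. Let $\mathbf A_0$ be $X/\sqrt N$, padded with zeros.

Write $x\mapsto\hat x$ for the scalar operation of smoothing, labeling and resampling, and put $\omega(x)=\mathrm E[\hat x\mid x]-x$. Given $\varepsilon>0$, we can choose $\rho$ and then $q$ so that

$$
\|\hat x-x\|_4+\|\omega'(x)\|_4\le\varepsilon\quad\text{for }x\sim\mathcal N(0,1). \tag{7}
$$

Indeed, let $m_q(y)$ be the Gaussian mean of the interval containing $y$. It converges to $y$ in $L^4$ by martingale convergence. With $y=\rho x+\sqrt{1-\rho^2}W$, we have $\|\hat x-y\|_4\le2\|m_q(y)-y\|_4$ and

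$$
\omega'(x)=\rho-1+\rho(1-\rho^2)^{-1/2}\,\mathrm E_W[W(m_q(y)-y)].
$$

This proves (7). Also, $\omega''$ is bounded for fixed $\rho$ and $q$.

By (3), each $X_{ab}$ converges to $\mathcal N(0,1)$ with all moments, so $\|\hat X_{ab}-X_{ab}\|_4\le\varepsilon+o(1)$. Lemma 3 and Markov's inequality let us choose the realization so that, in addition, finitely many prescribed expectation bounds hold conditionally, up to a constant factor. Taking $\delta$ small after $q$ gives, for large $N$,

$$
\mathrm E\|\mathbf A-\mathbf A_0\|_F^2+\mathrm E\|\Sigma(\mathbf A)-\Sigma(\mathbf A_0)\|_F^2\le C\varepsilon^2N. \tag{8}
$$

The second term follows from the first by the resolvent identity and $\|\mathbf A\Sigma\|^2\le\|\Sigma\|/\gamma$.

## V. Tightness of the Variance Bounds

### A. A Prescribed Component

**Theorem 2.** *Fix $k\ge2$, a sequence of components $n=n(N)$, and $s\in[s_-,s_+]$. There is a Gaussian $k$-wise ensemble such that, in probability and in mean,*

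$$
\Sigma_{nn}-\frac1{\alpha_n+s}\to0,\qquad \frac1M\mathrm{tr}\,\Sigma\to\int_0^1\frac{du}{\bar\alpha(u)+s_*}.
$$

*Proof:* By a diagonal argument, it suffices to achieve any fixed accuracy for all large $N$. Divide the other columns into $K$ consecutive classes and round the profile to a constant on each. As $K\to\infty$, this changes $\Sigma$, $s_*$ and $s_\pm$ by vanishing amounts. We work with the rounded profile, which is preserved by $V$ and by the final permutation.

*The seed.* Form a weighted tree rooted at column $n$. Each column has one child row, with edge weight $1$. Each row has one child column in each class $c$, with edge weight $\sqrt{\beta_c}$. This is the BP computation tree with vertices merged by class.

Apply Lemma 1 to the weights $\prod_i\beta_{c_i}^{-1/2}\mathbf 1\{b_i\in\text{class }c_i\}$, where $b_i$ is the $i$th new column. It shows that an i.i.d. Gaussian matrix acts on these path sums, up to $o_P(1)$, as the tree acts on its vertices. Only the empty path contributes to coordinate $n$. Hence the limiting Gaussian root moments are those of the tree.

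Cut the tree at depth $m=\lfloor k/2\rfloor$. To each vertex at that depth, attach one leaf with edge weight $\Lambda\ge0$, placing column leaves in class 1. Let $J$ be the resulting finite matrix. Closed walks of length at most $k$ from the root do not reach the new leaves, so the root moments of degree at most $k$ are unchanged.

Eliminate vertices from the leaves upward. A row passes up $g_a=(1/\gamma+\sum_bJ_{ab}^2/(\alpha_b+g_b))^{-1}$ and a column passes up $g_b=\sum_aJ_{ab}^2g_a$, with sums over children. Then $\Sigma_{nn}(J)=1/(\alpha_n+g_n)$, where

$$
g_n=\begin{cases}F^t(\Lambda^2\gamma),&m=2t,\\ F^t\big((1/\gamma+\Lambda^2/\alpha^{(1)})^{-1}\big),&m=2t+1,\end{cases}
$$

and $\alpha^{(1)}$ is the precision of class 1. In both cases the range of $g_n$ has closure $[s_-,s_+]$. Fix $\Lambda$ so that $g_n$ is close to $s$.

Let $T_G$ have i.i.d. $\mathcal N(0,1/N)$ entries. Overwrite finitely many of its rows and columns to obtain $T=J\oplus\tilde T_G$, respecting types. By Wick's formula, the bulk moments of $T_G$ have bias $O(1/N)$ and variance $O(1/N^2)$. The overwrite has bounded rank and changes them by $O_P(1/N)$. So, with probability as close to one as we wish, $T$ meets the finitely many rooted seed conditions needed in Section IV, with fixed constants. We fix $T$ together with the realization of $(U,V,L)$.

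*Stability of the component.* The matrix $G=\sqrt N\,UT_GV^T$ is i.i.d. standard Gaussian. Since $\|T-T_G\|_F$ has bounded moments, $\|X_{ab}-G_{ab}\|_4=O(N^{-1/2})$ for $b\ne n$.

The minimizers in (1) for $\mathbf A_0$ are $z=V\tilde z$ and $w=U\tilde w$, where $\tilde z,\tilde w$ are the bounded deterministic minimizers for $J$. Their non-root coordinates have $L^4$ norm $O(N^{-1/2})$. We claim that

$$
\mathrm E\big(|(\hat X-X)z|+|(\hat X-X)^Tw|\big)\le(C\varepsilon+o(1))\sqrt N, \tag{9}
$$

with $C$ independent of $\varepsilon$. The contribution of the root column obeys this bound by (7). On the other columns, write

$$
\hat X-X=\big(\hat X-\mathrm E[\hat X\mid X]\big)+\omega(G)+\big(\omega(X)-\omega(G)\big).
$$

Given $(U,V,T)$, the first term has independent centered entries. Their unconditional $L^4$ norms are at most $2\varepsilon+o(1)$. Expanding the squared norms and using Cauchy–Schwarz gives (9) for this term.

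The second term has i.i.d. centered entries. Latała's theorem [18] bounds the expected operator norm of such a matrix by $C\sqrt{N+M}$ times the $L^4$ norm of an entry, which here is at most $\varepsilon$.

The third term has entries $\omega'(G_{ab})(X_{ab}-G_{ab})+O((X_{ab}-G_{ab})^2)$. Its expected squared Frobenius norm is at most $C\varepsilon^2N+O(1)$. This proves (9).

Choose the realization so that (9) holds conditionally. The vectors $z,w$ vanish on new coordinates. In $|(\mathbf A-\mathbf A_0)z|+|(\mathbf A-\mathbf A_0)^Tw|$, the new i.i.d. entries thus contribute $O(\sqrt\delta)$ in expectation. The new part of the root column contributes $O_q(\sqrt\delta)$, and rescaling contributes $O(\delta)$. Inserting $z$ and $w$ into (1) for $\mathbf A$ bounds $\Sigma_{nn}(\mathbf A)$ from both sides. For small $\delta$ we get

$$
\mathrm E|\Sigma_{nn}(\mathbf A)-\Sigma_{nn}(J)|\le C\varepsilon+o(1).
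$$

*The trace.* The matrix $X-G$ has bounded rank. Corollary 1 applied to $G/\sqrt N$ therefore gives the desired normalized trace for $X/\sqrt N$, with probability tending to one and up to the rounding error. Include this event in the choice of realization and use (8). ∎

### B. All Components Together

Let $\alpha_b=\alpha$ for all $b$, and let $N\le M$. By the MP law we mean the limiting spectrum of $\mathbf A\mathbf A^T$ for i.i.d. entries. For a law $\nu$ on $[0,\infty)$, put

$$
e(\nu)=\int\frac{d\nu(\lambda)}{1/\gamma+\lambda/\alpha},\qquad \mathcal M(e)=\frac1\alpha\Big(1-\frac{1-e/\gamma}{\beta}\Big).
$$

If $\nu$ is the empirical spectrum of $\mathbf A\mathbf A^T$, then $M^{-1}\mathrm{tr}\,\Sigma=\mathcal M(e(\nu))+o(1)$.

**Theorem 3.** *Assume equal prior precisions, $N\le M$, and even $k\ge4$.*

*(a) Let $\nu$ be a compactly supported law on $[0,\infty)$ with the first $k/2$ MP moments. There is a Gaussian $k$-wise ensemble for which the spectrum of $\mathbf A\mathbf A^T$ converges weakly to $\nu$ in probability, and $\max_n\mathrm E|\Sigma_{nn}-\mathcal M(e(\nu))|\to0$.*

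*(b) The possible limits of $M^{-1}\mathrm E\,\mathrm{tr}\,\Sigma$ over $k$-wise ensembles form exactly the interval*

$$
\big[\,\mathcal M(F^{t_+}(0)),\ (\alpha+s_-)^{-1}\big].
$$

*For each point $\sigma^2$ of it, some Gaussian $k$-wise ensemble has $\max_n\mathrm E|\Sigma_{nn}-\sigma^2|\to0$.*

*Proof:* (a) Take $K=1$ and a rectangular diagonal $T$ whose squared diagonal entries are $N$ equally spaced quantiles of $\nu$. Riemann sums of bounded monotone functions have error $O(1/N)$, so $T$ is an unrooted seed.

For an old column $n$, $\Sigma_{nn}(\mathbf A_0)$ is a bounded quadratic form in a uniform unit vector. Its mean tends to $\mathcal M(e(\nu))$ and its variance is $O(1/N)$. Choose the realization so that the average absolute deviation from this limit tends to zero.

By (8), the same average for $\mathbf A$ has expectation $O(\varepsilon)$. The random permutation makes the expected deviation equal for all $n$. Also by (8), the spectra are close, because the Euclidean distance between ordered singular values is at most the Frobenius distance. Let $\varepsilon\to0$ slowly.

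(b) Apply Theorem 1 to $\sqrt{N/M}\,\mathbf A^T$, with prior precision $1/\gamma$ and noise precision $\beta/\alpha$. The average posterior variance of this problem is $e+o(1)$, with $e$ evaluated at the empirical spectrum. The substitution $s=(1/\gamma+r)^{-1}$ turns its recursion in $r$ into $F$. Hence every limit of $\mathrm Ee$ lies in $[F^{t_+}(0),F^{t_-}(\gamma)]$.

The Möbius maps $F$ and $\iota(s)=\gamma(1-\beta s/(\alpha+s))$ have the same two distinct fixed points, so they commute. Since $\iota(0)=\gamma$, we get $F^{t_-}(\gamma)=\iota(s_-)$. Finally, $\mathcal M(\iota(s_-))=(\alpha+s_-)^{-1}$. This proves the bounds.

For attainment, take a path rooted at a row, with $k/2$ edges of alternating weights $\sqrt\beta,1,\sqrt\beta,\dots$, followed by one edge of weight $\Lambda$. Let $J$ be its matrix and $\nu_\Lambda$ the spectral measure of $JJ^T$ at the root. Lemma 1, started from a row, shows that its first $k/2$ moments are the MP moments. The elimination used in Theorem 2 gives

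$$
e(\nu_\Lambda)=\begin{cases}F^t\big((1/\gamma+\Lambda^2/\alpha)^{-1}\big),&k=4t,\\F^{t+1}(\Lambda^2\gamma),&k=4t+2.\end{cases}
$$

These values fill the interior of $[F^{t_+}(0),F^{t_-}(\gamma)]$. Apply (a), with a diagonal argument for the endpoints. ∎

## VI. Numerical Illustration

The table evaluates the exact endpoints for $M=2N$, $\alpha=1$ and $\gamma=100$. By Proposition 1, BP and GAMP predict $0.5049$ on all the Gaussian ensembles concerned.

| $k$ | Smallest variance of one component | Smallest average variance | Largest variance, one component or all |
|---|---|---|---|
| 4 | 0.0099 | 0.5025 | 0.6678 |
| 8 | 0.0289 | 0.5037 | 0.5737 |
| 12 | 0.0636 | 0.5043 | 0.5365 |
| 16 | 0.1206 | 0.5046 | 0.5199 |

For $2\le k\le5$, the lower end for one component is the mean field value $1/(\alpha_n+\gamma)$. This value is far too small for i.i.d. matrices [4], yet it can be exact for a component of a 5-wise independent Gaussian matrix.

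For square matrices and equal priors, $F(s)\le\alpha+s$ and $s_*(\alpha+s_*)=\alpha\gamma$. For even $k\ge4$, Theorem 3 therefore gives an ensemble in which the limiting variance of each component exceeds its BP prediction by a factor of at least

$$
\frac{\sqrt{\gamma/\alpha}}{\lfloor k/4\rfloor+1}.
$$

In this case, even a constant factor guarantee requires $k$ to grow at least as the square root of the signal to noise ratio.

## VII. Conclusion

For known hyperparameters and a continuous profile, each four additional orders of independence certify one more step of the variance recursion from each side, and nothing further about an individual component. This is so even when the entries are Gaussian and the average MSE is predicted correctly. The attaining ensembles come from an existence argument. We have not determined whether $\pm1$ entries attain the same range, and Theorem 3 is proved only for even $k\ge4$ and equal prior variances.
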